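\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\qq}{\mathsf{q}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{\emph{#1:}}}}

\title{A cubic law for the error of RDT bounds\\ on the largest average submatrix values}
\author{Claude}
\date{Autonomous unpublished manuscript}

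\begin{document}
\maketitle

\centerline{\textbf{Abstract}}\medskip

Random duality theory (RDT) gives two explicit upper bounds, plain and lifted, on the largest average of a $k\times k$ submatrix of an $n\times n$ Gaussian matrix when $k/n\to\beta\in(0,1)$ \cite{Sto}. For large $\beta$, a simple alternating algorithm was observed to come within a fraction of a percent of them. We ask how large the error of these bounds is.

We prove the following, with averages measured in units of $k^{-1/2}$. 1) Neither bound is exact for any $\beta$. 2) Both as $\beta\to0$ and as $\beta\to1$, the error of the lifted bound is $(\kappa+o(1))\eta^3$, where $\eta$ is the density of rows at the selection threshold of the random dual. The constant $\kappa$ is the same at both ends. It comes from a control problem for the viscous Burgers equation and satisfies $(\pi/8)^4\le\kappa\le1/36$. 3) Uniformly in $\beta$, the error has order $\beta^{3/8}(1-\beta)^3\log^{3/2}(e/(1-\beta))$. 4) For $\beta\ge1/2$, every locally optimal submatrix falls short of the RDT bound by an amount of this same order. This explains the observed accuracy of the algorithm, whatever its initialization.

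\medskip\noindent\textbf{Index Terms: Largest average submatrix; Random duality theory; Replica symmetry breaking; Local optima}.

\section{Introduction}

Gaussian comparison inequalities often give explicit bounds for random optimization problems, and these bounds can lie very close to the values that simple algorithms find. Simulations cannot tell whether such a bound is exact or only nearly so. An exact formula does not immediately decide this either, since it usually takes the form of an infinite-dimensional variational problem.

The largest average submatrix problem \cite{SWPN,BDN,GL} is a good example. For submatrices of linear size, Stojnic \cite{Sto} derived a plain and a lifted RDT upper bound. Numerically, lifting helps only when the size ratio $\beta$ is below about $0.24$. For larger $\beta$ the two bounds coincide, and the LAS algorithm of \cite{SWPN} approaches them rapidly as $\beta$ grows. At $\beta=0.88$ the reported values are $0.484$ for the bound and $0.483$ for the algorithm. At the other end, as $\beta\to0$, the lifted bound agrees to leading order with the replica prediction of \cite{EKOZ}.

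We determine what is left over at both ends, and find that one law governs the two. The following heuristic suggests its form and is not used in the proofs. The random dual selects the rows and columns whose scores exceed a threshold, and the scores have a positive density $\eta$ at that threshold. Exchanging a fraction $s$ of the selected rows and columns for rejected ones near the threshold costs about $s^2/\eta$. The exchanged rows and columns interact with one another at order $s^{3/2}$, and the dual overestimates this interaction. The two effects balance at $s\approx\eta^2$, which suggests an error of order $\eta^3$.

\section{Technical preliminaries, prior work, and contributions}

\subsection{Mathematical setup}

Let $A\in\R^{n\times n}$ have independent standard normal entries, let $k/n\to\beta\in(0,1)$, and put $\cS=\{\x\in\{0,1\}^n:\sum_i\x_i=k\}$. The objects of interest are
\begin{equation}
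\xi=\frac1{k^2}\max_{\x,\y\in\cS}\y^TA\x,\qquad V(\beta)=\lim_{n\to\infty}\sqrt k\,\E\xi .
\end{equation}
The limit exists (Theorem \ref{thm:parisi}), and $\sqrt k\,\xi\to V(\beta)$ in probability by Gaussian concentration. Dividing our values by $\sqrt\beta$ gives the $\sqrt n$ normalization of \cite{Sto}. Limits in $\beta$ are always taken after $n\to\infty$.

Throughout, $Z$ is a standard normal variable with density $\phi$ and upper tail $Q$, and $C$ denotes positive absolute constants. We write $\asymp$ for equality up to absolute constant factors. For $a\ge0$ and $\nu\in\R$ set
\begin{equation}\label{eq:F}
I(a,\nu)=\E e^{a(Z-\nu)_+},\qquad
F(a,\nu)=\frac{2}{a\beta}\log I(a,\nu)+2\nu-\frac a2,\qquad
\eta(a,\nu)=\frac{\phi(\nu)}{\beta I(a,\nu)},
\end{equation}
where $F(0,\nu)$ is defined by continuity. Let $Q(\nu_0)=\beta$ and $\eta_0=\phi(\nu_0)/\beta$. The plain and lifted RDT bounds of \cite[Corollary 1 and Theorem 6]{Sto}, with $c_3=a\sqrt\beta$, are
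\begin{equation}
U_1(\beta)=\min_\nu F(0,\nu)=2\eta_0,\qquad U_2(\beta)=\inf_{a\ge0,\,\nu}F(a,\nu).
\end{equation}
They satisfy $V\le U_2\le U_1$. The quantity $\eta$ is the density at the threshold $\nu$ of the tilted score distribution $e^{a(x-\nu)_+}\phi(x)/I$, counted per selected row.

A pair $(\x,\y)\in\cS^2$ is \emph{locally optimal} if $\y^TA\x$ cannot be increased by changing only $\x$ or only $\y$ within $\cS$. The LAS algorithm maximizes alternately over $\x$ and $\y$, and it stops at a locally optimal pair.

\subsection{Relevant prior work}

\topic{Sublinear regime} For small $k$, the value of $\xi$ and the local optima were studied in \cite{BDN}. For fixed $k$, LAS misses the optimum by a factor $\sqrt2$ \cite{GL}.

\topic{Linear regime} The replica analysis of \cite{EKOZ} predicts $V\sim2\sqrt{\log(1/\beta)}$ and a frozen one-step replica symmetry breaking phase as $\beta\to0$. The corresponding upper bound is proved in \cite{Sto}. Tensors of large order are treated in \cite{HK}. Parisi formulas for principal submatrices of symmetric matrices, and for related constrained models, are in \cite{JS,GJS}.

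\topic{Bipartite spin glasses} Our problem is a bipartite spin glass with fixed magnetizations. Following the Hamilton--Jacobi approach of \cite{Mou}, Ising models of this non-convex type were recently solved in \cite{CIM,BM}. Chen and Sen \cite{CS} treat bilinear forms with arbitrary prescribed empirical distributions, which includes $\xi$. These works characterize $V$ implicitly, and they are our starting point. To our knowledge, the size of $U_2-V$ has not been determined at either end of the range of $\beta$.

\topic{Instability at zero temperature} Physicists have long understood that a positive density of vanishing local fields makes a spin glass state unstable \cite{PP}, and that one-step solutions break down at low temperature \cite{Gar}. The closest rigorous result is due to Auffinger, Chen, and Zeng \cite{ACZ}. For mixed $p$-spin models, they show that any order parameter with finitely many steps can be improved by a perturbation near the largest overlap. Our upper bound uses this idea. The additional work is to find the best such perturbation and to prove that no other order parameter gains more. Our trial function $g\propto r^{-1/2}$ is suggested by the scaling regime in \cite{Pan}.

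\subsection{Our contributions}

\begin{itemize}
\item Strictness: $V(\beta)<U_2(\beta)$ for every $\beta\in(0,1)$. This includes all $\beta\ge1/2$, where we show that lifting gains nothing (Theorem \ref{thm:strict}).

\item Cubic law: There is a single constant $\kappa\in[0.0237,0.0278]$ such that
\[
U_2(\beta)-V(\beta)\sim
\begin{cases}
\kappa\,(2\pi)^{-3/2}e^{-9/8}\,\beta^{3/8}, & \beta\to0,\\[2pt]
\kappa\,(1-\beta)^3\big(2\log\frac1{1-\beta}\big)^{3/2}, & \beta\to1
\end{cases}
\]
(Theorems \ref{thm:kappa} and \ref{thm:main}). The order of the error on the whole interval follows (Corollary \ref{cor:unif}).

\item Small submatrices: $V$ lies below the first moment value $2\sqrt{\log(e/\beta)}$ by a term of order $\beta^{1/8}/\log(1/\beta)$, whose constant we compute (Corollary \ref{cor:small}).

\item Algorithmic consequence: For $\beta\ge1/2$, the relative gap between the RDT bound and every possible output of LAS has order $(1-\beta)^2\log\frac1{1-\beta}$ (Theorem \ref{thm:las}).
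\end{itemize}

\section{Characterizing the RDT error}

The proof of the cubic law has five steps.
\begin{enumerate}
\item \emph{Finding a variational representation that contains both RDT bounds}
\item \emph{Determining its martingale dual}
\item \emph{Handling the boundary layer problem that defines $\kappa$}
\item \emph{Lowering the RDT bounds by inserting a layer}
\item \emph{Matching the lowered bounds through the martingale dual.}
\end{enumerate}
This section covers the first three steps, and Section \ref{sec:law} covers the last two.

\subsection{Finding a variational representation}

Let $\Gamma$ be the set of right-continuous nondecreasing step functions $\gamma:[0,1)\to[0,\infty)$. All step functions in this paper have finitely many steps. Let $\Phi_\gamma$ be the Cole--Hopf solution of
\begin{equation}\label{eq:pde}
\partial_t\Phi+\tfrac12\big(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\big)=0,\qquad\Phi(1,x)=x_+ .
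\end{equation}
For $t<1$ it is smooth and convex in $x$, with slope in $[0,1]$. Define
\begin{equation}
\cP(\gamma,\nu)=\frac2\beta\Phi_\gamma(0,-\nu)+2\nu-\int_0^1t\gamma(t)\,dt .
\end{equation}
For the constant function $\gamma\equiv a$ we have $\cP(a,\nu)=F(a,\nu)$.

The next theorem is a direct consequence of \cite{CS,BM,CX}, and we claim no novelty for it. Its reduction from two species to one is the one known for balanced models \cite{BS,CIM}.

\begin{theorem}\label{thm:parisi}
For every $\beta\in(0,1)$, the limit $V(\beta)$ exists and equals $\inf_{\gamma\in\Gamma,\,\nu\in\R}\cP(\gamma,\nu)$.
\end{theorem}

\begin{proof}
Let $\cQ\subset L^2[0,1)$ be the cone of bounded, nonnegative, nondecreasing, right-continuous paths. For $\qq\in\cQ$ with $\qq\le T$, let $\zeta(s)$ be the Lebesgue measure of $\{\qq\le s\}$. Solve $-\partial_s\hat\Phi=\partial_x^2\hat\Phi+\zeta(\partial_x\hat\Phi)^2$ with $\hat\Phi(T,x)=\log(1+e^x)$, and put
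\[
\psi(\qq)=\beta T-\inf_h\big(\hat\Phi(0,h)-\beta h\big).
\]
In terms of the functional $g_m$ of \cite[(1.8)]{BM}, the identity $\log(1+e^x)=x/2+\log(2\cosh(x/2))$ gives
\[
\psi(\qq)=g_{2\beta-1}(\qq/4)+(\beta-\tfrac14)\textstyle\int\qq-\log2 .
\]
Up to an additive constant, which is irrelevant below, $\psi$ is the limiting non-interacting enriched free energy of $\cS$ \cite[Proposition 7.5]{BM}. Its derivative $\partial\psi(\qq)$ is the usual overlap path, an element of $\cQ$ with values in $[0,\beta]$. We use three results.
\begin{itemize}
\item[(a)] \cite[Proposition 6.11 and (1.6)--(1.7)]{CS}, for two Bernoulli$(\beta)$ distributions:
\[
\lim_{n\to\infty}\frac{k^2\,\E\xi}{(2n)^{3/2}}=\lim_{\tau\to\infty}\frac{\tau\beta^2/4-f(\tau,0,0)}{\sqrt{2\tau}},
\]
where $f$ is the Lipschitz viscosity solution of $\partial_\tau f=\langle\partial_{\qq_1}f,\partial_{\qq_2}f\rangle$ with $f(0,\qq_1,\qq_2)=\frac12\psi(\qq_1)+\frac12\psi(\qq_2)$.
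\item[(b)] \cite[Section 6]{BM}: $g_m$ is convex on $\cQ$. Hence so is $\psi$.
\item[(c)] \cite{CX}, as used in \cite[(1.12)]{BM}: for a convex initial condition, $f$ is given by the Hopf formula. With $\psi^*(\pp)=\sup_{\qq\in\cQ}(\langle\pp,\qq\rangle-\psi(\qq))$, this reads
\[
f(\tau,0,0)=\sup_{\pp_1,\pp_2\in\cQ}\big(\tfrac\tau4\langle\pp_1,\pp_2\rangle-\tfrac12\psi^*(\pp_1)-\tfrac12\psi^*(\pp_2)\big).
\]
\end{itemize}
Since $2\langle\pp_1,\pp_2\rangle\le\|\pp_1\|^2+\|\pp_2\|^2$, we may take $\pp_1=\pp_2=\pp$. We have $\frac\tau4\|\pp\|^2=\sup_{\qq\in\cQ}(\langle\pp,\qq\rangle-\|\qq\|^2/\tau)$. By (b), $\psi(\qq)=\sup_{\pp\in\cQ}(\langle\pp,\qq\rangle-\psi^*(\pp))$, with the supremum attained at $\partial\psi(\qq)$. Exchanging the suprema gives
\[
f(\tau,0,0)=\sup_{\qq\in\cQ}\big(\psi(\qq)-\|\qq\|^2/\tau\big).
\]
Because $\partial\psi\le\beta$, truncating $\qq$ at $T=\tau\beta/2$ does not decrease this expression. Put $\mu=\sqrt{2T}$, $\gamma(t)=\mu\zeta(Tt)$, and $h=-\mu\nu$. The function $\hat\Phi(Tt,\mu x)/\mu$ solves the equation in (\ref{eq:pde}), with terminal value within $\mu^{-1}\log2$ of $x_+$. Using $\|\qq\|^2=T^2-\int_0^T2s\zeta(s)ds$ and the $L^1$ density of step paths, we get
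\[
\frac{\tau\beta^2}4-f(\tau,0,0)=\frac{\mu\beta}2\inf_{\gamma\le\mu,\,\nu}\cP(\gamma,\nu)+O(1).
\]
Inserting this into (a) proves the theorem.
\end{proof}

\subsection{Determining the martingale dual}

Lower bounds on $\cP$ come from the easy half of a known duality \cite{AC,AMS,Mou2}. We include the short proof.

\begin{lemma}\label{lem:dual}
Let $B$ be a Brownian motion and let $u$ be a $[0,1]$-valued martingale in the same filtration, with $\E u_1=\beta$. Put $q(t)=\E u_t^2/\beta$. For all $\gamma\in\Gamma$ and $\nu\in\R$,
\begin{equation}\label{eq:dual}
\cP(\gamma,\nu)\ge\frac2\beta\E u_1B_1+\int_0^1\gamma(t)(q(t)-t)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $S_t=-\nu+B_t+\int_0^t\gamma u\,ds$. By It\^o's formula, $\Phi_\gamma(t,S_t)$ has drift $\gamma\big(u\,\partial_x\Phi_\gamma-\frac12(\partial_x\Phi_\gamma)^2\big)\le\frac12\gamma u^2$. Since $(S_1)_+\ge u_1S_1$ and $\E u_1u_t=\E u_t^2$,
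\[
\Phi_\gamma(0,-\nu)\ge\E u_1S_1-\frac\beta2\int_0^1\gamma q=-\nu\beta+\E u_1B_1+\frac\beta2\int_0^1\gamma q .\qedhere
\]
\end{proof}

Taking $u$ constant in time, equal to a Bernoulli$(\beta)$ variable independent of $B$, gives
\begin{equation}\label{eq:apriori}
\cP(\gamma,\nu)\ge\int_0^1(1-t)\gamma(t)\,dt .
\end{equation}

Each pair $(a,\nu)$ has a natural martingale attached to it. Let $(X_t)_{t\le1}$ have density $e^{a(X_1-\nu)_+}/I$ with respect to Wiener measure, and let $(\cF_t)$ be its filtration. Put
\[
\cE^0=\{X_1>\nu\},\qquad u_t^0=\PP(\cE^0\mid\cF_t)=\partial_x\Phi_a(t,X_t-\nu),\qquad q^0(t)=\E(u_t^0)^2/\beta .
\]
By Girsanov's theorem, $B_t=X_t-a\int_0^tu^0_sds$ is a Brownian motion. It\^o's formula gives
\begin{equation}\label{eq:ito0}
F(a,\nu)=2\nu-\frac a2+\frac2\beta\E\Phi_a(t,X_t-\nu)-a\int_0^tq^0,\qquad 0\le t\le1 .
\end{equation}
If $\PP(\cE^0)=\beta$, the case $t=1$ shows that (\ref{eq:dual}) is an equality for $u=u^0$ and $\gamma\equiv a$.

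The tilt depends only on $X_1$, so it leaves the Brownian bridge unchanged. For each $t$ we may therefore write
\begin{equation}\label{eq:bridge}
X_t=tX_1+\sqrt{t(1-t)}\,Z,\qquad \PP(X_1-\nu\in dz)=\beta\eta\,e^{az_+-\nu z-z^2/2}\,dz,
\end{equation}
with $Z$ independent of $X_1$ and $\eta=\eta(a,\nu)$.

For a fixed $R>0$ and a small $\ell>0$ we use the notation
\begin{equation}\label{eq:not}
\Lambda=1+a+|\nu|,\qquad\epsilon=a\ell,\qquad t_1=1-R\ell^2,\qquad Y=(X_{t_1}-\nu)/\ell .
\end{equation}
The next lemma says that the law of $Y$ is asymptotically flat.

\begin{lemma}\label{lem:flat}
Let $\beta,a,\nu,\ell$ vary so that $\Lambda\ell\to0$, and fix $K$. Uniformly over measurable $H$ with $|H(y)|\le Ke^{-2|y|}$,
\[
\E H(Y)=\beta\eta\ell\Big(\int_\R H+o(1)\Big).
\]
\end{lemma}

\begin{proof}
By (\ref{eq:bridge}), the density of $Y$ at $y$, divided by $\beta\eta\ell$, is $t_1^{-1}\E e^{az_+-\nu z-z^2/2}$ with $z=\ell(y+\nu R\ell-\sqrt{t_1R}\,Z)/t_1$. This tends to $1$ for every $y$ and is eventually at most $2e^{|y|}$. Dominated convergence applies.
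\end{proof}

\subsection{Handling the boundary layer}

For a step function $g:(0,\infty)\to[0,\infty)$, let $\Psi_g$ solve
\begin{equation}\label{eq:layer}
\partial_r\Psi=\tfrac12\partial_x^2\Psi-\tfrac12g(r)\,\partial_x\Psi\,(1-\partial_x\Psi),\qquad\Psi(0,x)=x_+ .
\end{equation}
The slope $W_g=\partial_x\Psi_g$ solves a viscous Burgers equation started from a step. Let $\cG$ be the set of nonincreasing step functions $g\ge0$ with bounded support. Define
\begin{equation}\label{eq:kappa}
D_g(r)=\int_\R W_g(r,x)\big(1-W_g(r,x)\big)dx,\qquad
J(g)=\int_0^\infty g(r)\big(D_g(r)-r\big)dr,\qquad
\kappa=\sup_{g\in\cG}J(g).
\end{equation}
Equation (\ref{eq:layer}) is (\ref{eq:pde}) seen near $t=1$ in a moving frame. Indeed, if $\gamma(t)=\ell^{-1}g((1-t)/\ell^2)$ on $(t_1,1)$, substitution gives
\begin{equation}\label{eq:scale}
\Phi_\gamma(t_1,\ell x)=\ell\,\Psi_g\Big(R,\ x+\frac12\int_0^Rg\Big).
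\end{equation}

Put $\Theta_r(x)=\E(\sqrt rZ-|x|)_+$. This function has Gaussian tails and integral $r/2$. It will matter later that the envelopes in the following lemma do not depend on $g$.

\begin{lemma}\label{lem:layer}
For every step function $g\ge0$ and every $r>0$:
\begin{itemize}
\item[(i)] $x_+\le\Psi_g(r,x)\le\Psi_0(r,x)=x_++\Theta_r(x)$, and $\int_\R(\Psi_0-\Psi_g)(r,x)dx=\frac12\int_0^rgD_g$.
\item[(ii)] $W_g(r,\cdot)$ is the distribution function of a centered variable $\omega$ with $\E\omega^2=r-\int_0^rgD_g$.
\item[(iii)] $|W_g(r,x)-\one_{x>0}|$ is at most $\min(1,2\Theta_r(x/2)/|x|)$, and its integral over $x$ is at most $\sqrt r$.
\end{itemize}
\end{lemma}

\begin{proof}
On an interval where $g=c$, the solution evolves by
\[
\Psi(r+s,x)=c^{-1}\log\E\exp\big(c\Psi(r,x-cs/2+\sqrt sZ)\big),
\]
read as the heat flow when $c=0$. This preserves order, convexity, and slopes in $[0,1]$, and it fixes the functions $0$ and $x$. Hence $\Psi_g\ge x_+$. Duhamel's formula gives
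\[
(\Psi_0-\Psi_g)(r,x)=\frac12\int_0^rg(s)\,\E\big[W_g(1-W_g)\big](s,x+\sqrt{r-s}\,Z)\,ds,
\]
which proves the rest of (i). By (i) and convexity, $\Psi_g(r,x)=\E(x-\omega)_+$ for a centered $\omega$. Then $\E\omega^2=2\int(\Psi_g-x_+)dx$, which gives (ii). The pointwise bound in (iii) follows from (i) and convexity between $x$ and $x/2$. The integral in (iii) equals $\E|\omega|\le\sqrt r$.
\end{proof}

\begin{theorem}\label{thm:kappa}
The constant in (\ref{eq:kappa}) satisfies $(\pi/8)^4\le\kappa\le1/36$.
\end{theorem}

\begin{proof}
Write $W=W_g$, $D=D_g$, and $m(r)=\int_0^rgD$. Integration by parts gives $D=\E[\omega(2W(\omega)-1)]$. Since $W(\omega)$ is uniform on $[0,1]$, Cauchy--Schwarz gives $3D^2\le\E\omega^2=r-m$. Hence $r\ge3D^2+m\ge D\sqrt{12m}$, and
\[
J(g)=\int_0^\infty m'(r)\Big(1-\frac r{D(r)}\Big)dr\le\int_0^\infty\big(1-\sqrt{12m}\big)_+dm=\frac1{36}.
\]

For the lower bound, use $\partial_rW=\frac12\partial_x^2W-\frac g2(1-2W)\partial_xW$ and integrate by parts. The Cole--Hopf formula shows that the $x$-derivatives of $W$ have Gaussian tails. Away from the jumps of $g$,
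\[
D'=\int(1-2W)\,\partial_rW\,dx=\int(\partial_xW)^2dx-\frac g6 .
\]
Let $c=\int_0^1\sqrt{w(1-w)}\,dw=\pi/8$. Cauchy--Schwarz gives $D\int(\partial_xW)^2\ge c^2$. Suppose $g(r)\le3c/\sqrt r$. Then
\[
(D^2-c^2r)'\ge c^2-cD/\sqrt r ,
\]
and the right side is positive wherever $D^2<c^2r$. As $D(0+)=0$, it follows that $D\ge c\sqrt r$. Now let $g\in\cG$ increase almost everywhere to $3cr^{-1/2}\one_{r\le c^2}$. This gives
\[
\kappa\ge\int_0^{c^2}3c\,(c-\sqrt r)\,dr=c^4 .\qedhere
\]
\end{proof}

\section{Establishing the cubic law}\label{sec:law}

\subsection{Lowering the RDT bounds}

\begin{lemma}\label{lem:upper}
Fix $g\in\cG$. If $\beta,a,\nu,\ell$ vary so that $\Lambda\ell\to0$, then
\[
V(\beta)\le F(a,\nu)-\eta\ell^2\Big(\int gD_g+o(1)\Big)+\ell^3\int rg(r)\,dr .
\]
\end{lemma}

\begin{proof}
Choose $R$ beyond the support of $g$. Apply Theorem \ref{thm:parisi} with
\[
\gamma(t)=a+\ell^{-1}g\big((1-t)/\ell^2\big),\qquad\nu'=\nu+\frac\ell2\int g .
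\]
Then $2\nu'-\int t\gamma=2\nu-a/2+\ell^3\int rg$. By (\ref{eq:scale}),
\[
\Phi_\gamma(t_1,X_{t_1}-\nu')=\Phi_a(t_1,X_{t_1}-\nu)-\ell H_\epsilon(Y),\qquad
H_\epsilon(y)=(\Psi_\epsilon-\Psi_{g+\epsilon})(R,y+\epsilon R/2).
\]
Since $\gamma=a$ on $[0,t_1]$, the Cole--Hopf formula and $\log x\le x-1$ give
\[
\Phi_\gamma(0,-\nu')-\Phi_a(0,-\nu)=\frac1a\log\E e^{-\epsilon H_\epsilon(Y)}\le-\ell\,\E\,\frac{1-e^{-\epsilon H_\epsilon(Y)}}\epsilon .
\]
When $a=0$ the left side simply equals $-\ell\,\E H_0(Y)$.

Lemma \ref{lem:layer}(i) gives $|H_\epsilon(y)|\le\Theta_R(y+\epsilon R/2)$. Adding $\epsilon$ to the coefficient in (\ref{eq:layer}) changes the solution at time $R$ by at most $\epsilon R/8$, by the comparison principle. So $H_\epsilon\to H_0$ pointwise. By Lemma \ref{lem:flat}, the right side above is $-\beta\eta\ell^2(\int H_0+o(1))$. Finally, $\int H_0=\frac12\int gD_g$.
\end{proof}

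\begin{theorem}\label{thm:strict}
For every $\beta\in(0,1)$ we have $V(\beta)<U_2(\beta)$. For $\beta\ge1/2$ we have $U_2(\beta)=U_1(\beta)$.
\end{theorem}

\begin{proof}
We have $F(a,\nu)\ge a/2$ by (\ref{eq:apriori}), and $F(a,\nu)\ge F(0,\nu)-a/2$ by Jensen's inequality. Also $F(0,\nu)\to\infty$ as $|\nu|\to\infty$. So $F$ has a minimizer. Apply Lemma \ref{lem:upper} at this minimizer, with $\beta$ fixed, $g=\one_{(0,1]}$, and $\ell\to0$. The negative term of order $\ell^2$ dominates, so $V<U_2$.

For the second claim, use Lemma \ref{lem:dual} with $u_t=\PP(B_1>\nu_0\mid B_t)$. Jensen's inequality gives $q\ge\beta$. Hence $F(a,\nu)\ge2\eta_0+a(\beta-1/2)$ for all $a$ and $\nu$.
\end{proof}

\subsection{Locating the RDT parameters}

From now on, $\ell$ and a window $\cB$ of parameters $(a,\nu)$ are tied to $\beta$ as follows.

\topic{Dense regime, $\beta\to1$} Put
\begin{equation}\label{eq:dense}
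\ell=\eta_0\sim(1-\beta)\sqrt{2\log\tfrac1{1-\beta}},\qquad\cB=\{a=0,\ |\nu-\nu_0|\le\sqrt\ell\}.
\end{equation}

\topic{Sparse regime, $\beta\to0$} Let $L=\log(1/\beta)$ and $a_0=2\sqrt{L+1}$. Use $b=e^{a^2/2-a\nu}$ as a coordinate in place of $\nu$, and put
\begin{equation}\label{eq:sparse}
\ell=(2\pi)^{-1/2}e^{-3/8}\beta^{1/8},\qquad\cB=\{|a-a_0|\le L^{-1},\ |b/\beta-1|\le L^{-2}\}.
\end{equation}

All estimates below are uniform on $\cB$, and hold for $\beta$ close enough to the relevant endpoint.

\begin{lemma}\label{lem:window}
In both regimes:
\begin{itemize}
\item[(i)] $\eta\sim\ell$ and $\Lambda^2\le100\log(1/\ell)$.
\item[(ii)] Let $\cE=\cE(a,\nu)$ be events with $\PP(\cE\triangle\cE^0)\le C\beta\ell^2$, and put $q(t)=\E[\PP(\cE\mid\cF_t)^2]/\beta$. Suppose that $\PP(\cE)$ and $\int_0^1q$ are continuous on $\cB$. Then at some point of $\cB$,
\begin{equation}\label{eq:tuned}
\PP(\cE)=\beta\qquad\text{and}\qquad a\Big(\int_0^1q-\frac12\Big)=0 .
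\end{equation}
\item[(iii)] $\cB$ contains a global minimizer of $F$.
\end{itemize}
In the sparse regime, moreover:
\begin{itemize}
\item[(iv)] $q^0(1/10)\le\ell^2$, and $q^0(t)\to1$ for each fixed $t\in(1/2,1)$.
\item[(v)] $U_2(\beta)=2\sqrt{L+1}-(\frac83+o(1))\,\ell/L$.
\end{itemize}
\end{lemma}

\begin{proof}
In the dense regime $\nu_0^2\sim2\log(1/\ell)$, which gives (i). At the two ends of $\cB$,
\[
\PP(\cE)=Q(\nu_0\pm\sqrt\ell)+O(\ell^2)=\beta\mp(1+o(1))\ell^{3/2}.
\]
The intermediate value theorem gives (ii), and Theorem \ref{thm:strict} gives (iii). The rest of the proof concerns the sparse regime.

(i) On $\cB$ we have $a\sim2\sqrt L$, $\nu\sim\frac32\sqrt L$, and
\[
a-\nu=\frac a2+\frac{\log b}a=\frac{L+2}{2\sqrt{L+1}}+O(L^{-1}),\qquad\text{so}\qquad(a-\nu)^2=\frac{L+3}4+o(1).
\]
Thus $\phi(\nu)=b\,\phi(a-\nu)\sim\beta\ell$ and $\Lambda^2\sim98\log(1/\ell)$. Direct integration and Mills' ratio give
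\begin{equation}\label{eq:I}
I=1+b-\delta,\qquad\delta=Q(\nu)+bQ(a-\nu)\sim\frac{8\beta\ell}{3\sqrt L}.
\end{equation}
In particular $I\to1$, so $\eta\sim\ell$.

(ii) In the same way,
\[
\PP(\cE^0)=\frac bI\big(1-Q(a-\nu)\big)=b+O(\beta\ell),\qquad
\E(X_1-\nu)_+=\frac bI\,\E(Z+a-\nu)_+=b(a-\nu)+O(\beta\ell).
\]
Comparing (\ref{eq:F}) with (\ref{eq:ito0}) at $t=1$ yields
\[
\int_0^1q^0=\frac2{a\beta}\Big(\E(X_1-\nu)_+-\frac{\log I}a\Big)
=\frac b\beta\Big(1-\frac{2(1-\log b)}{a^2}\Big)+O(\ell)=1-\frac{a_0^2}{2a^2}+O(L^{-2}).
\]
We also have
\begin{equation}\label{eq:qq}
|q(t)-q^0(t)|\le2\PP(\cE\triangle\cE^0)/\beta=O(\ell^2).
\end{equation}
So $\PP(\cE)/\beta-1\sim\pm L^{-2}$ on the faces $b=\beta(1\pm L^{-2})$, and $\int q-\frac12\sim\pm\frac12L^{-3/2}$ on the faces $a=a_0\pm L^{-1}$. The Poincar\'e--Miranda theorem gives a common zero.

(iii) Apply (ii) with $\cE=\cE^0$. At the resulting point, Lemma \ref{lem:dual} and its equality case give $F(a',\nu')\ge\frac2\beta\E u_1^0B_1=F(a,\nu)$ for all $(a',\nu')$.

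(iv) Write $\E_W$ for expectation under Wiener measure, and let $N_t=\E_W[e^{a(X_1-\nu)_+}\mid\cF_t]\ge1$. Then $u_t^0N_t\le be^{aX_t-a^2t/2}$, so
\[
\beta q^0(t)=I^{-1}\E_W[(u_t^0)^2N_t]\le\E_W(u_t^0N_t)^2\le b^2e^{a^2t}.
\]
This gives $q^0(1/10)\le\beta^{3/5+o(1)}\le\ell^2$.

Now fix $t>1/2$ and put $\theta=at-L^{1/4}$. The density of $X$ is at most $1$ off $\cE^0$, and at most $be^{aX_1-a^2/2}$ on $\cE^0$. Therefore
\[
\E u_t^0(1-u_t^0)\le\PP\big(\cE^0\triangle\{X_t>\theta\}\big)\le Q(\theta/\sqrt t)+bQ(L^{1/4}/\sqrt t)=\beta^{2t+o(1)}+o(\beta)=o(\beta).
\]
Since $\E u^0_t\sim\beta$, we get $q^0(t)\to1$.

(v) By (\ref{eq:I}), on $\cB$,
\[
F=\frac a2+\frac2a\Big(\frac b\beta-\log b\Big)-\Big(\frac83+o(1)\Big)\frac\ell L .
\]
The sum of the first two terms is minimized at $(a,b)=(a_0,\beta)$, where it equals $a_0$. Now use (iii).
\end{proof}

\subsection{Matching the lowered bounds}

It remains to show that no $\gamma$ gains more than a boundary layer does. For each $\gamma$ we build a martingale that follows the RDT process up to time $t_1$ and then responds optimally to the last part of $\gamma$.

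\begin{lemma}\label{lem:lower}
In both regimes, $V(\beta)\ge U_2(\beta)-(\kappa+o(1))\ell^3$.
\end{lemma}

\begin{proof}
Take $R=400$ in (\ref{eq:not}). By Theorem \ref{thm:parisi}, it suffices to bound $\cP(\gamma,\nu')$ from below for pairs with $\cP(\gamma,\nu')\le U_2$. Split
\[
\gamma=\gamma_1+\gamma_2,\qquad\gamma_1=\min(\gamma,\gamma(t_1)),\qquad\gamma_2(t)=\ell^{-1}g\big((1-t)/\ell^2\big).
\]
This defines $g\in\cG$, vanishing on $[R,\infty)$. All error terms below are uniform in $\gamma$.

\medskip\noindent\emph{Step 1: Constructing the martingale.} For $(a,\nu)\in\cB$ put $\tilde B_s=(B_{t_1+\ell^2s}-B_{t_1})/\ell$. On $[0,R]$ solve
\[
dY_s=g(R-s)\big(w_s-\tfrac12\big)ds+d\tilde B_s,\qquad w_s=W_g(R-s,Y_s),\qquad Y_0=Y .
\]
The drift is bounded, and it is Lipschitz in space before time $R$. By It\^o's formula, $w$ is a martingale with $w_R=\one_\cE$, where $\cE=\{Y_R>0\}$. Also, $\Psi_g(R-s,Y_s)$ has drift $\frac12g(R-s)w_s^2$ and terminal value $w_RY_R$. Taking expectations gives
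\begin{equation}\label{eq:itolayer}
\E\Psi_g(R,Y)=\E\big[w_R(Y+\tilde B_R)\big]-\frac12\int_0^Rg(R-s)\,\E w_s(1-w_s)\,ds .
\end{equation}
Let $u_t=\PP(\cE\mid\cF_t)$ and $q(t)=\E u_t^2/\beta$. Then $q$ is nondecreasing and $u_{t_1+\ell^2s}=w_s$.

We have $u_{t_1}=W_g(R,Y)$ and, by (\ref{eq:scale}), $u_{t_1}^0=W_\epsilon(R,Y+\epsilon R/2)$. By Lemmas \ref{lem:flat} and \ref{lem:layer}(iii), each of $\cE$ and $\cE^0$ differs from $\{Y>0\}$ by an event of probability at most $\beta\ell^2(\sqrt R+o(1))$. Hence
\begin{equation}\label{eq:close}
\PP(\cE\triangle\cE^0)\le3\sqrt R\,\beta\ell^2 .
\end{equation}
The law of $(X_t)_{t\le t_1}$ is continuous in $(a,\nu)$ in total variation, and the dynamics of $Y_s$ given $Y_0$ do not involve $(a,\nu)$. So $\PP(\cE)$ and $\int q$ are continuous on $\cB$. Using Lemma \ref{lem:window}(ii), we fix $(a,\nu)\in\cB$ at which (\ref{eq:tuned}) holds. Lemma \ref{lem:dual} then gives $\cP(\gamma,\nu')\ge T_1+T_2$, where
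\[
T_1=\int_0^1\gamma_1(t)(q(t)-t)\,dt,\qquad T_2=\frac2\beta\E u_1B_1+\int_0^1\gamma_2(t)(q(t)-t)\,dt .
\]

\medskip\noindent\emph{Step 2: The layer term $T_2$.} We have $B_1=\nu+\ell(Y+\tilde B_R)-a\int_0^{t_1}u_t^0dt$ and $1-q(t)=\E u_t(1-u_t)/\beta$. With (\ref{eq:itolayer}) these give
\[
T_2=2\nu+\frac{2\ell}\beta\E\Psi_g(R,Y)+\ell^3\int rg-\frac{2a}\beta\int_0^{t_1}\E u_tu_t^0\,dt .
\]
Use $2uu^0\le u^2+(u^0)^2$ and subtract (\ref{eq:ito0}) at $t=t_1$. By (\ref{eq:scale}) and (\ref{eq:tuned}),
\[
T_2-F(a,\nu)\ge\frac{2\ell}\beta\E\big[\Psi_g(R,Y)-\Psi_\epsilon(R,Y+\epsilon R/2)\big]+\ell^3\int rg+a\int_{t_1}^1q .
\]
Convexity and Lemma \ref{lem:layer}(i) give $\Psi_\epsilon(R,Y+\epsilon R/2)\le\Psi_0(R,Y)+\frac12\epsilon Ru_{t_1}^0$. Therefore
\[
T_2-F(a,\nu)\ge-\frac{2\ell}\beta\E(\Psi_0-\Psi_g)(R,Y)+\ell^3\int rg-aR\ell^2\Big(\frac{\PP(\cE^0)}\beta-q(t_1)\Big).
\]
The first term is $-\ell^3(\int gD_g+o(1))$, by Lemmas \ref{lem:flat} and \ref{lem:layer}(i). The last term is $O(a\ell^4)=o(\ell^3)$, because $\PP(\cE^0)/\beta=1+O(\ell^2)$ and $1-q(t_1)\le\PP(\cE\triangle\{Y>0\})/\beta=O(\ell^2)$. Thus
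\begin{equation}\label{eq:T2}
T_2\ge F(a,\nu)-(J(g)+o(1))\ell^3\ge U_2-(\kappa+o(1))\ell^3 .
\end{equation}

\medskip\noindent\emph{Step 3: The bulk term $T_1$.} Put $G(t)=\int_t^1(q(s)-s)ds$. Then $T_1=\int_{[0,t_1]}G\,d\gamma_1$, where the positive measure $d\gamma_1$ has mass $\gamma(0)$ at $0$. Since $q$ is nondecreasing,
\begin{equation}\label{eq:suff}
1-q(1-r)\le r/2\qquad\Longrightarrow\qquad G(1-r)\ge0 .
\end{equation}

Let $t=1-r$ with $R\ell^2\le r\le1/400$. By (\ref{eq:bridge}), the event $\cE^0\triangle\{X_t>\nu t\}$ forces $|X_1-\nu|\le\sqrt{2r}\,|Z|$. Its probability is therefore at most
\[
\beta\eta\,\E\big[2\sqrt{2r}\,|Z|\,e^{\Lambda\sqrt{2r}|Z|}\big]\le4\beta\eta\sqrt r\,e^{2\Lambda^2r},
\]
by Cauchy--Schwarz. Together with (\ref{eq:close}) and $\sqrt R\,\ell\le\sqrt r$, this gives
\[
\frac{1-q(t)}{r/2}\le\frac{2\,\PP(\cE\triangle\{X_t>\nu t\})}{\beta r}\le16\,\ell\,r^{-1/2}e^{2\Lambda^2r}.
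\]
The right side is log-convex in $r$. It equals $4/5+o(1)$ at $r=R\ell^2$. At $r=1/400$ it is at most $320\sqrt\ell$, by Lemma \ref{lem:window}(i). So it is below $1$ in between, and $G\ge0$ on $[399/400,t_1]$.

In the dense regime, $1-q\le1-\beta\le1/800$. So (\ref{eq:suff}) covers the remaining $t$ as well, and $T_1\ge0$.

In the sparse regime, Lemma \ref{lem:window}(iv) and (\ref{eq:qq}) give, uniformly in $t$,
\[
G(t)\ge1-\max(t,\tfrac12)-\tfrac12(1-t^2)-o(1)=\tfrac12\min(t,1-t)^2-o(1).
\]
Hence $G\ge0$ on $[1/10,399/400]$. For $t\le1/10$ we use $G(0)=0$, which is part of (\ref{eq:tuned}):
\[
G(t)\ge\tfrac12t^2-t\,q(1/10)\ge-\tfrac12q(1/10)^2\ge-C\ell^4 .
\]
By (\ref{eq:apriori}) and Lemma \ref{lem:window}(v), $\gamma(1/10)\le CU_2\le C\sqrt L$. So $T_1\ge-C\sqrt L\,\ell^4=-o(\ell^3)$.

In either regime, adding (\ref{eq:T2}) completes the proof.
\end{proof}

The two bounds combine into our main result.

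\begin{theorem}[Cubic law]\label{thm:main}
Let $\kappa$ be as in (\ref{eq:kappa}). Then
\begin{align*}
V(\beta)&=U_2(\beta)-(\kappa+o(1))\,(2\pi)^{-3/2}e^{-9/8}\beta^{3/8}&&\text{as }\beta\to0,\\
V(\beta)&=2\eta_0-(\kappa+o(1))\,\eta_0^3&&\text{as }\beta\to1 .
\end{align*}
In both cases $U_2-V\sim\kappa\eta^3$, where $\eta$ is evaluated at the minimizer of $F$ given by Lemma \ref{lem:window}(iii).
\end{theorem}

\begin{proof}
At that minimizer $\eta\sim\ell$ and $\Lambda\ell\to0$. Lemma \ref{lem:upper} gives $\liminf(U_2-V)/\ell^3\ge J(g)$ for every $g\in\cG$. Lemma \ref{lem:lower} gives $\limsup(U_2-V)/\ell^3\le\kappa$. Substitute (\ref{eq:dense}) and (\ref{eq:sparse}).
\end{proof}

In the $\sqrt n$ normalization of \cite{Sto}, the error of the lifted bound therefore grows like $\beta^{-1/8}$ as $\beta\to0$, although the relative error tends to zero.

\begin{corollary}\label{cor:unif}
Uniformly in $\beta\in(0,1)$,
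\[
U_2(\beta)-V(\beta)\asymp\beta^{3/8}(1-\beta)^3\log^{3/2}\frac e{1-\beta}.
\]
In particular, $2\eta_0-V\asymp\eta_0^3$ on $[1/2,1)$.
\end{corollary}

\begin{proof}
Both $\beta V$ and $\beta U_2$ are finite infima of affine functions of $\beta$, so they are continuous on $(0,1)$. Use Theorem \ref{thm:strict} on compact subintervals and Theorem \ref{thm:main} near the endpoints.
\end{proof}

\begin{corollary}\label{cor:small}
As $\beta\to0$,
\[
V(\beta)=2\sqrt{\log\frac e\beta}-\Big(\frac{8e^{-3/8}}{3\sqrt{2\pi}}+o(1)\Big)\frac{\beta^{1/8}}{\log(1/\beta)} .
\]
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with Lemma \ref{lem:window}(v).
\end{proof}

The union bound over all submatrices gives $V\le2\sqrt{\log(e/\beta)}+O(\beta)$. Lifted RDT thus captures the first correction to the union bound exactly, and it first fails at order $\beta^{3/8}$.

\section{Bounding all local optima via RDT}

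We now turn to LAS. We do not follow its iterations. Instead we apply a Gaussian comparison to two submatrices at once, one locally optimal and one globally optimal.

\begin{theorem}\label{thm:las}
There are absolute constants $c,C>0$ such that the following holds for every $\beta\in[1/2,1)$. With probability tending to one as $n\to\infty$, every locally optimal pair $(\x,\y)$ satisfies
\[
c\,\eta_0^3\le U_1(\beta)-k^{-3/2}\,\y^TA\x\le C\eta_0^3 ,
\]
and it differs from the optimal pair in at most $C\eta_0^2k$ coordinates.
\end{theorem}

\begin{proof}
The lower bound follows from Corollary \ref{cor:unif} and concentration. For the other claims, given $\x,\y,\x^*,\y^*\in\cS$, put $\bar\x=(\x+\x^*)/2$ and $\tilde\x=(\x-\x^*)/2$, and define $\bar\y,\tilde\y$ likewise. Consider
\begin{equation}\label{eq:Z}
\mathcal Z=\bar\y^TA\bar\x+7\,\tilde\y^TA\tilde\x
=2\big(\y^TA\x+\y^{*T}A\x^*\big)-\tfrac32\big(\y^{*T}A\x+\y^TA\x^*\big).
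\end{equation}
We first bound $\mathcal Z$ over all quadruples with given Hamming distances $d_1=\|\y-\y^*\|^2$ and $d_2=\|\x-\x^*\|^2$. Put $s=\max(d_1,d_2)/4$ and $\sigma=\sqrt{s/k}$. On this class the norms of $\bar\x,\bar\y,\tilde\x,\tilde\y$ are constant. The first two are at most $\sqrt k$ and the last two are at most $\sqrt s$. Moreover $\bar\x\perp\tilde\x$ and $\bar\y\perp\tilde\y$.

\medskip\noindent\emph{Determining the random dual.} Mark a second quadruple of the class by primes. Let $\bar\Delta=\|\bar\x-\bar\x'\|^2+\|\bar\y-\bar\y'\|^2$, and define $\tilde\Delta$ likewise. Whenever $\|\x\|=\|\x'\|$ and $\|\y\|=\|\y'\|$,
\[
\|\y\x^T-\y'\x'^T\|_F^2\le\|\x\|^2\|\y-\y'\|^2+\|\y\|^2\|\x-\x'\|^2 .
\]
So the increments of $\bar\y^TA\bar\x$ and $\tilde\y^TA\tilde\x$ have variances at most $k\bar\Delta$ and $s\tilde\Delta$. By orthogonality, their covariance is
\[
-(\bar\y^T\tilde\y')(\bar\x^T\tilde\x')-(\bar\y'^T\tilde\y)(\bar\x'^T\tilde\x).
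\]
We have $|\bar\y^T\tilde\y'|=|(\bar\y-\bar\y')^T\tilde\y'|\le\sqrt s\,\|\bar\y-\bar\y'\|$, and similarly for the other three factors. So the covariance is at most $s\bar\Delta$, and
\[
\E(\mathcal Z-\mathcal Z')^2\le(k+14s)\bar\Delta+49s\tilde\Delta .
\]
With independent standard normal vectors $\h,\h',\mathbf g,\mathbf g'$, the Sudakov--Fernique inequality gives
\[
\E\max\mathcal Z\le\E\max\Big(\sqrt{k+14s}\,(\h^T\bar\y+\mathbf g^T\bar\x)+7\sqrt s\,(\h'^T\tilde\y+\mathbf g'^T\tilde\x)\Big).
\]

\medskip\noindent\emph{Handling the random dual.} The entries of $\bar\y$ lie in $[0,1]$ and sum to $k$. On the $d_1$ coordinates where $\tilde\y_i\ne0$ we have $\bar\y_i=|\tilde\y_i|=\frac12$. Hence
\[
\h^T\bar\y\le\nu_0k+\sum_i(\h_i-\nu_0)_+-\frac12\sum_{\tilde\y_i\ne0}|\h_i-\nu_0| .
\]
The row part of the dual is therefore at most
\[
\sqrt{k+14s}\,\Big(\nu_0k+\sum_i(\h_i-\nu_0)_+\Big)+\frac{\sqrt k}2\Big(\sum_i\big(\sigma+7\sigma|\h_i'|-|\h_i-\nu_0|\big)_+-\sigma d_1\Big).
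\]
The first bracket has mean $k(\eta_0+o(1))$. For the second, use $\E(w-|Z-\nu_0|)_+\le w^2\phi(\nu_0)e^{|\nu_0|w}$ for $w\ge0$. We have $\sigma^2\le(n-k)/(2k)$, and $(1-\beta)\nu_0^2\le\frac12$ by Chebyshev's inequality. So $\sigma|\nu_0|\le1$ for large $n$, and the sum in the second bracket has mean at most $Ck\eta_0\sigma^2$. The column part is handled in the same way, and $d_1+d_2\ge4\sigma^2k$. Altogether,
\begin{equation}\label{eq:Zbound}
k^{-3/2}\,\E\max\mathcal Z\le2\eta_0+C\eta_0\sigma^2-2\sigma^3+o(1)\le2\eta_0+C\eta_0^3-\sigma^3+o(1),
\end{equation}
uniformly in $d_1,d_2$. Each $\mathcal Z$ has variance $O(k^2)$, and there are $O(n^2)$ classes. By Gaussian concentration, with probability tending to one the right side of (\ref{eq:Zbound}) bounds $k^{-3/2}\mathcal Z$ for all quadruples simultaneously.

\medskip\noindent\emph{Using local optimality.} Let $(\x^*,\y^*)$ be globally optimal with value $k^{3/2}M$, and let $(\x,\y)$ be locally optimal with value $k^{3/2}S$. Each of the two mixed terms in (\ref{eq:Z}) is at most $k^{3/2}S$, so $k^{-3/2}\mathcal Z\ge2M-S$. By Corollary \ref{cor:unif}, $M\ge2\eta_0-C\eta_0^3$ with probability tending to one. Then (\ref{eq:Zbound}) gives
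\[
(M-S)+\sigma^3\le C\eta_0^3 .
\]
Both terms on the left are nonnegative, and the two remaining claims follow.
\end{proof}

Since $U_1=2\eta_0$, the relative gap between RDT and any output of LAS has order $\eta_0^2\asymp(1-\beta)^2\log\frac1{1-\beta}$ on $[1/2,1)$. Table \ref{tab} sets the leading term of the cubic law beside the values reported in \cite[Table 1]{Sto}. It is an illustration only, because Theorem \ref{thm:main} gives no explicit remainder at a fixed $\beta$.

\begin{table}[h]
\centering
\caption{Leading term of the RDT error in the $\sqrt n$ normalization, with $\kappa$ in the range of Theorem \ref{thm:kappa}.}\label{tab}
\medskip
\begin{tabular}{||l||c|c|c||}\hline\hline
$\beta$ & $0.5$ & $0.7$ & $0.88$\\ \hline\hline
RDT bound $2\eta_0/\sqrt\beta$ & $2.257$ & $1.187$ & $0.485$\\ \hline
Leading error term $\kappa\eta_0^3/\sqrt\beta$ & $0.017$--$0.020$ & $0.0035$--$0.0041$ & $0.00030$--$0.00035$\\ \hline
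LAS at $n=3000$, from \cite{Sto} & $2.20$ & $1.174$ & $0.483$\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}

The RDT bounds on the largest average square submatrix are never exact. For both very small and very large submatrices, the error of the lifted bound is asymptotically $\kappa\eta^3$. The two limits look quite different: one has no lifting at all, and in the other the lifting parameter $a$ diverges. They share the constant $\kappa$ because in both the error comes from a thin layer of rows and columns at the selection threshold. For $\beta\ge1/2$, every local optimum lies at distance of order $\eta^3$ from the bound, which accounts for the accuracy of LAS observed in \cite{Sto}.

Three questions remain open. We have bounded $\kappa$ but have no closed form for it. We have not treated rectangular shapes, where rows and columns have different threshold densities. Finally, Theorem \ref{thm:las} shows that LAS loses at most $O(\eta^3)$ against the true optimum, but it does not decide whether a loss of that order occurs.

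\end{document}
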